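\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,amsfonts,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\diag}{diag}

\title{Two identities for diagonal-effect models for contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the theorems of Bocci, Carlini and Rapallo on
diagonal-effect models for square contingency tables. One quadratic
identity separates the mixture model from the toric model in the open
simplex. Together with a second identity, it accounts for their
invariants of the common-diagonal-effect mixture model.
\end{abstract}

\section{Introduction}

The joint distribution of two random variables with the same $I$
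levels is a point of the simplex
\[
\Delta=\Big\{P=(p_{i,j})\in\mathbb R^{I\times I} \ : \ p_{i,j}\ge 0,\
\sum_{i,j}p_{i,j}=1\Big\}.
\]
We write $\Delta_{>0}$ for the tables in $\Delta$ with no zero entry.
By a model we mean a subset of $\Delta$, and its invariants are the
polynomials which are zero on the whole subset.

In rater agreement and social mobility data, independence often fails
mainly on the diagonal. To describe this, one can multiply the diagonal
cells of a rank one table by new parameters, or one can add mass to
them. The first choice gives a toric model $\mathcal M_1$ and the second
a mixture model $\mathcal M_2$. \citet{BCR} prove three theorems about
these models, which we number as in the arXiv version. The two models
have the same invariants (Theorem 3.6). They nevertheless differ in
$\Delta_{>0}$, and three explicit conditions each exclude a table of
$\mathcal M_1$ from $\mathcal M_2$ (Theorem 3.8). Finally, five families
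of polynomials are invariants of the mixture model when all diagonal
cells receive the same mass (Theorem 5.1).

The first of these theorems is proved there by elimination theory. For
the second, the authors solve for all the mixture parameters, obtain
uniqueness from the rank of a log-linear system, and discuss three
cases. For the third, they expand the polynomials in the parameters and
follow the cancellations, omitting the details for the last family.
The closest later work known to us is \citet{BR} on three-way tables,
where Proposition 5.1 and Theorem 5.5 are the analogues of the first
and third theorems, again argued by cancellation of parameters.

Our aim is to prove all three theorems with less work and with no
outside results. The point is that the mass added to a diagonal cell
can be read directly from a $2\times2$ minor. The second theorem then
only asks for the sign of that minor, and the third says that different
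readings of the same mass agree. These two theorems are where the
proofs become substantially shorter. The known arguments for the first
theorem are already brief; there the gain is that we avoid elimination
and take the normalization into account. Two corrections to the printed
statements are necessary: the second theorem needs $I\ge3$, and one sign
in the third is misprinted (Remarks \ref{two} and \ref{sign}).

The ingredients have precedents. Our first identity is the
non-symmetric form of the classical formula for the communalities in
one-factor analysis, see \citet{Sp} and \citet{BL}, and a table in
$\mathcal M_1\setminus\mathcal M_2$ is the analogue of a Heywood case.
The reading of quasi-independence with diagonal parameters at least one
as a mixture is familiar in rater agreement, see \citet{GV} and
\citet{Sc}, and we claim no novelty for that criterion. For symmetric
matrices which are scalar plus rank one, equations built from
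$2\times2$ minors, of the same kind as those in Section \ref{common},
appear in \citet[Section 4]{DGK}.

Section \ref{basic} contains the two identities. In Section
\ref{diag} we prove the first two theorems, and in Section \ref{geo}
we interpret the second one geometrically. Section \ref{common} is
devoted to the third theorem, and ends with an example bearing on the
conjecture which closes \citet{BCR}.

\section{Basic facts on rank one plus diagonal matrices}\label{basic}

All our models consist of matrices of the form
\begin{equation}\label{form}
P=uv^t+\diag(e),\qquad u,v,e\in\mathbb R^I .
\end{equation}
For distinct indices $i,j,k$ we introduce the quadrics
\begin{align*}
A_{ijk}&=p_{i,j}p_{k,k}-p_{i,k}p_{k,j},\\
B_{ijk}&=p_{j,j}(p_{i,i}-p_{k,k})-(p_{i,j}p_{j,i}-p_{j,k}p_{k,j}).
\end{align*}
The first is a $2\times2$ minor of $P$, and the second is a difference
of two principal $2\times2$ minors.

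\begin{lemma}\label{key}
If $P$ is as in Equation \eqref{form}, then
\begin{equation}\label{A}
A_{ijk}=e_k\,p_{i,j}.
\end{equation}
If moreover $e_1=\dots=e_I=s$, then
\begin{equation}\label{B}
B_{ijk}=s\,(p_{i,i}-p_{k,k}).
\end{equation}
\end{lemma}
\begin{proof}
We have $p_{i,k}p_{k,j}=u_kv_k\,p_{i,j}$ and $p_{k,k}-u_kv_k=e_k$,
which gives \eqref{A}. If $e$ is constant, then
\[
p_{i,j}p_{j,i}-p_{j,k}p_{k,j}=u_jv_j(u_iv_i-u_kv_k)
=u_jv_j(p_{i,i}-p_{k,k}),
\]
and $p_{j,j}-u_jv_j=s$ gives \eqref{B}.
\end{proof}

\section{Diagonal-effect models}\label{diag}

We write $|x|$ for the sum of the entries of a vector $x$.

\begin{definition}\label{toric}
Given non-negative vectors
$\zeta^{(r)},\zeta^{(c)},\zeta^{(\gamma)}\in\mathbb R^I$, put
\[
N=\sum_{i,j}\zeta^{(r)}_i\zeta^{(c)}_j,\qquad
N_T=\sum_{i\ne j}\zeta^{(r)}_i\zeta^{(c)}_j
+\sum_i\zeta^{(r)}_i\zeta^{(c)}_i\zeta^{(\gamma)}_i .
\]
The toric model $\mathcal M_1$ consists of the tables obtained, when
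$N_T>0$, from
\[
p_{i,j}=\zeta^{(r)}_i\zeta^{(c)}_j/N_T\quad(i\ne j),\qquad
p_{i,i}=\zeta^{(r)}_i\zeta^{(c)}_i\zeta^{(\gamma)}_i/N_T .
\]
\end{definition}

\begin{definition}\label{mixture}
The mixture model $\mathcal M_2$ consists of the tables
\[
P=\alpha\,rc^t+(1-\alpha)\diag(d),
\]
where $0\le\alpha\le1$ and $r,c,d\in\mathbb R^I$ are probability
vectors.
\end{definition}

Tables of both models have the form \eqref{form}, with
\begin{align}
u&=\zeta^{(r)}/N_T, & v&=\zeta^{(c)}, &
e_k&=u_kv_k(\zeta^{(\gamma)}_k-1) &&\text{for }\mathcal M_1,\label{d1}\\
u&=\alpha r, & v&=c, & e_k&=(1-\alpha)d_k
&&\text{for }\mathcal M_2.\label{d2}
\end{align}

\begin{remark}\label{both}
Conversely, a table $P\in\Delta$ of the form \eqref{form} with $u,v$
positive and $e$ non-negative lies in both models. For $\mathcal M_1$
take $\zeta^{(r)}=u$, $\zeta^{(c)}=v$ and
$\zeta^{(\gamma)}_k=1+e_k/(u_kv_k)$. For $\mathcal M_2$ take
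$\alpha=|u||v|=1-|e|$, $r=u/|u|$, $c=v/|v|$ and $d=e/|e|$, with $d$
arbitrary if $e=0$.
\end{remark}

We first compare the invariants.

\begin{theorem}[\citealp{BCR}, Theorem 3.6]
A polynomial is an invariant of $\mathcal M_1$ if and only if it is an
invariant of $\mathcal M_2$.
\end{theorem}
\begin{proof}
The entries of \eqref{form} sum to one exactly when
$e_I=1-|u||v|-e_1-\dots-e_{I-1}$. With this substitution,
\eqref{form} is a polynomial map $\Phi$ on $\mathbb R^{3I-1}$ whose
image contains both models. By Remark \ref{both}, $\Phi$ sends the
non-empty open set where $u,v,e$ are positive into both models. So if
$F$ is an invariant of either model, the polynomial $F\circ\Phi$
vanishes on this open set. It is then identically zero, and $F$
vanishes on both models.
\end{proof}

Thus no equation distinguishes the two models. The sign of $A_{ijk}$
does. The next statement contains Theorem 3.8 of \citet{BCR} and its
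converse.

\begin{theorem}\label{difference}
Let $I\ge3$, and let $P\in\mathcal M_1\cap\Delta_{>0}$ be given as in
Definition \ref{toric}. Then $P\notin\mathcal M_2$ if and only if
$\zeta^{(\gamma)}_k<1$ for some $k$. Equivalently,
$P\notin\mathcal M_2$ if and only if one of the following holds:
\begin{itemize}
\item[(i)] $N_T<N$;
\item[(ii)] $N_T=N$ and $\zeta^{(\gamma)}_k\ne1$ for some $k$;
\item[(iii)] $N_T>N$ and $\zeta^{(\gamma)}_k<1$ for some $k$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $u,v,e$ as in \eqref{d1}; since $P$ is positive, so are $u$ and
$v$. If $\zeta^{(\gamma)}_k<1$, choose two further indices $i,j$. By
\eqref{A}, $A_{ijk}$ is negative at $P$, while by \eqref{A} and
\eqref{d2} it is non-negative on $\mathcal M_2$. Hence
$P\notin\mathcal M_2$. If instead $\zeta^{(\gamma)}_k\ge1$ for all $k$,
then $P\in\mathcal M_2$ by Remark \ref{both}.

For the second formulation, note that
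\[
N_T-N=\sum_k\zeta^{(r)}_k\zeta^{(c)}_k(\zeta^{(\gamma)}_k-1),
\]
and that this sum has a negative term exactly when one of (i)--(iii)
holds.
\end{proof}

\begin{remark}\label{two}
The hypothesis $I\ge3$ is not written in \citet{BCR}, but each of the
three cases fails for $I=2$. Take $\zeta^{(r)}=(a,1)$,
$\zeta^{(c)}=(1,1)$ and $\zeta^{(\gamma)}=(1/2,2)$. The table has rank
one, so it is in $\mathcal M_2$. Yet $N_T-N=1-a/2$, and the values
$a=3,2,1$ satisfy (i), (ii), (iii) respectively.
\end{remark}

\section{A geometric reading of the criterion}\label{geo}

Let $I\ge3$, and let $V$ be the set of rank one tables in
$\Delta_{>0}$. A positive table of $\mathcal M_1$ is obtained from a
point of $V$ by multiplying its diagonal by $\zeta^{(\gamma)}$ and
normalizing. The table determines the multipliers, because
\[
\zeta^{(\gamma)}_k=\frac{p_{i,j}p_{k,k}}{p_{i,k}p_{k,j}}
\qquad(i,j,k\text{ distinct}),
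\]
and hence it also determines the point of $V$. So
$\mathcal M_1\cap\Delta_{>0}$ is identified with
$V\times(0,\infty)^I$, and Theorem \ref{difference} says that the
mixtures in it form the subset $V\times[1,\infty)^I$. This subset is
proper but has interior points, which is why the models can differ and
still satisfy the same equations.

\section{Common-diagonal-effect models}\label{common}

Let $\mathcal M_2^{c}$ be the common-diagonal-effect model in mixture
form, obtained by fixing $d=(1/I,\dots,1/I)$ in Definition
\ref{mixture}. Its tables have the form \eqref{form} with all $e_k$
equal to $s=(1-\alpha)/I$, so both identities of Lemma \ref{key} apply.

\begin{theorem}[\citealp{BCR}, Theorem 5.1]\label{invariants}
The following polynomials are invariants of $\mathcal M_2^{c}$.
\begin{itemize}
\item[(a)] For distinct $i,j,k,l$,
\[
b_{ijkl}=p_{i,j}p_{k,l}-p_{i,l}p_{k,j}.
\]
\item[(b)] For distinct $i,j,k$,
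\[
t_{ijk}=p_{i,j}p_{j,k}p_{k,i}-p_{i,k}p_{k,j}p_{j,i}.
\]
\item[(c)] For distinct $i,j,m$ and distinct $k,l,n$,
\[
f_{ijklmn}=p_{i,j}p_{k,l}p_{n,n}-p_{i,j}p_{n,l}p_{k,n}
-p_{i,j}p_{k,l}p_{m,m}+p_{k,l}p_{m,j}p_{i,m}.
\]
\item[(d)] For distinct $i,j,k$,
\begin{align*}
g_{ijk}={}&p_{i,j}p_{i,i}p_{k,k}-p_{i,i}p_{i,k}p_{k,j}
-p_{i,j}p_{k,k}^2+p_{k,k}p_{i,k}p_{k,j}\\
&-p_{i,j}p_{i,i}p_{j,j}+p_{i,j}p_{j,j}p_{k,k}
+p_{i,j}^2p_{j,i}-p_{i,j}p_{j,k}p_{k,j}.
\end{align*}
\item[(e)] For distinct $i,j,k$,
\begin{align*}
h_{ijk}={}&p_{i,i}p_{j,j}^2-p_{j,j}^2p_{k,k}
-p_{j,j}p_{i,j}p_{j,i}+p_{j,j}p_{j,k}p_{k,j}\\
&+p_{j,j}p_{k,k}^2-p_{k,k}^2p_{i,i}
-p_{k,k}p_{j,k}p_{k,j}+p_{k,k}p_{k,i}p_{i,k}\\
&+p_{k,k}p_{i,i}^2-p_{i,i}^2p_{j,j}
-p_{i,i}p_{k,i}p_{i,k}+p_{i,i}p_{i,j}p_{j,i}.
\end{align*}
\end{itemize}
\end{theorem}
\begin{proof}
Both monomials in (a) equal $u_iu_kv_jv_l$, and both monomials in (b)
equal $u_iu_ju_kv_iv_jv_k$. In the other cases, collecting consecutive
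terms gives
\begin{align*}
f_{ijklmn}&=p_{i,j}A_{kln}-p_{k,l}A_{ijm},\\
g_{ijk}&=(p_{i,i}-p_{k,k})A_{ijk}-p_{i,j}B_{ijk},\\
h_{ijk}&=p_{j,j}B_{ijk}+p_{k,k}B_{jki}+p_{i,i}B_{kij}.
\end{align*}
Now substitute $A_{ijk}=s\,p_{i,j}$ and $B_{ijk}=s(p_{i,i}-p_{k,k})$.
In each of the first two lines the two products become equal, and the
third line becomes
\[
s\big[p_{j,j}(p_{i,i}-p_{k,k})+p_{k,k}(p_{j,j}-p_{i,i})
+p_{i,i}(p_{k,k}-p_{j,j})\big]=0.\qedhere
\]
\end{proof}

No division was used, so the proof covers the boundary of the simplex.

\begin{remark}\label{sign}
Apart from the order of the terms, our statement differs from the one
in \citet{BCR} in two places. In (c) we have dropped the unnecessary
conditions $(i,j)\ne(k,l)$ and $m\ne n$. In (d) the term
$p_{i,j}p_{k,k}^2$ is printed there with a plus sign. This is a
misprint: the proof and the list for $I=3$ in that paper both have the
minus sign, and the printed polynomial equals $2p_{i,j}p_{k,k}^2$ on
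the model, which is not zero at the uniform table.
\end{remark}

\citet{BCR} conjecture that these polynomials define the model. If
this is taken to mean that they generate its ideal of invariants, or
that they cut out its Zariski closure in $\Delta$, then Equation
\eqref{B} gives a counterexample for every $I\ge4$.

\begin{example}
Let $I\ge4$ and $P_0=\diag(\frac12,\frac12,0,\dots,0)$. Every term in
(a)--(d) has an off-diagonal factor and so vanishes at $P_0$. On
diagonal matrices,
\[
h_{ijk}=(p_{i,i}-p_{j,j})(p_{j,j}-p_{k,k})(p_{k,k}-p_{i,i}),
\]
which vanishes at $P_0$ because its diagonal takes only two values. On
the other hand, $B_{123}-B_{143}$ is an invariant of
$\mathcal M_2^{c}$ by \eqref{B}, and its value at $P_0$ is $1/4$.
\end{example}

\end{document}
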